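\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\red}{\stackrel{*}{\to}}
\newcommand{\conv}{\stackrel{*}{\leftrightarrow}}
\newcommand{\lred}{\stackrel{*}{\rightsquigarrow}}
\newcommand{\tr}{\twoheadrightarrow}
\newcommand{\pre}{\mathrm{pre}^*}
\newcommand{\post}{\mathrm{post}^*}
\newcommand{\pat}{\mathrm{pat}}

\begin{document}

\title{Deciding the Normal Form Property for\\
Left-Linear Growing and Related\\ Term Rewriting Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

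\begin{abstract}
Uniqueness of normal forms w.r.t.\ conversion (UNC) lies between two other
properties of term rewriting systems (TRSs): it follows from the normal form
property (NFP), and it implies uniqueness of normal forms w.r.t.\ reduction
(UNR). We show that NFP and UNR are both decidable for left-linear growing
TRSs, although UNC is undecidable for this class. We then study TRSs that are
not left-linear, where NFP depends on the signature. Assuming that the
signature has a non-constant symbol not used in the rules, we show that NFP is
decidable for right-ground TRSs and for right-linear shallow TRSs. UNR is
undecidable for both classes. The proof rests on a general fact: under the same
assumption, a non-confluent TRS with NFP never needs two occurrences of an
erased variable to be equal in order to reach a normal form. Together with
undecidability results, this determines the status of UNR for all sixteen
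classes defined by linearity and shallowness of the two sides of the rules. It
determines the status of NFP for fifteen of them, in one case under the
assumption on the signature. NFP of linear right-shallow TRSs remains open.
\end{abstract}

\section{Introduction}

A normal form is the result of a computation by rewriting, and there are
several senses in which this result can be well defined. A term rewriting
system (TRS) has \emph{unique normal forms w.r.t.\ reduction} (UNR) if no term
reduces to two different normal forms. It has \emph{unique normal forms
w.r.t.\ conversion} (UNC) if no two different normal forms are convertible. It
has the \emph{normal form property} (NFP) if every term convertible to a normal
form reduces to it. So NFP says that a rewrite step can neither change the
result nor lose it. With confluence (CR), these properties form the hierarchy
\[
\mathrm{CR} \Rightarrow \mathrm{NFP} \Rightarrow \mathrm{UNC} \Rightarrow \mathrm{UNR}.
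\]

Aoto and Toyama \cite{AT18} developed automated methods for UNC. Most of their
proofs of UNC go through confluence of an auxiliary system. They set NFP and
UNR aside because these depend on the signature, and named their automation as
future work. We take up this task, and ask for which classes the two properties
can be decided. As it turns out, NFP is decidable for some classes for which
UNC is not.

The four properties coincide, and are decidable, for terminating TRSs. Without
termination, the results closest to ours are the following.

\begin{proposition}[\cite{DT90,DHLT90}]
\label{prop:llrg}
CR, NFP, UNC and UNR are decidable for left-linear right-ground TRSs.
\end{proposition}

The tool FORT \cite{RM16} implements this result. For ground TRSs, all four
properties can be decided in polynomial time \cite{Fel18}. We know of no
earlier decision procedure for NFP beyond these cases. More is known for the
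other three properties.

\begin{proposition}[\cite{GJ09,GT07,Ver09}]
\label{prop:unr}
UNR is decidable for linear shallow TRSs. It is undecidable for right-linear
shallow TRSs, for linear right-shallow TRSs, and for right-ground TRSs.
\end{proposition}

\begin{proposition}[\cite{RMV17,Ver09}]
\label{prop:unc}
UNC is decidable for shallow TRSs. It is undecidable for linear left-shallow
TRSs, for linear right-shallow TRSs, and for right-ground TRSs.
\end{proposition}

\begin{proposition}[\cite{Kai05,GT05,MOJ06}]
\label{prop:cr}
CR is decidable for right-ground TRSs and for right-linear shallow TRSs. It is
undecidable for shallow TRSs.
\end{proposition}

A TRS is \emph{growing} \cite{Jac96,NT02} if the variables of each right-hand
side occur only at depth one in the left-hand side. Right-hand sides may have
any depth and may duplicate variables. Left-linear growing TRSs include the
left-linear right-ground TRSs, the linear shallow TRSs, and all
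non-deterministic recursive program schemes. We call a function symbol
\emph{spare} if it has positive arity and belongs to the signature, but does
not occur in the rules.

The contributions of this paper are as follows; see also
Table~\ref{table:summary}.
\begin{itemize}
\item We show that NFP and UNR are decidable for left-linear growing TRSs
(Theorem~\ref{thm:growing}). This subsumes the positive results on NFP and UNR
in Propositions~\ref{prop:llrg} and~\ref{prop:unr}. On this class, the
undecidable property UNC thus lies between two decidable ones.

\item We show that any TRS with a spare symbol that has NFP is either
confluent or reaches its normal forms regardless of equalities between erased
subterms (Theorem~\ref{thm:spare}).

\item We show that NFP is decidable for right-ground TRSs and for right-linear
shallow TRSs, provided that there is a spare symbol
(Corollary~\ref{cor:rightlinear}).

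\item We show that NFP is undecidable for five neighboring classes
(Theorem~\ref{thm:undec}). Among the sixteen classes defined by linearity and
shallowness of each side, this leaves no open case for UNR. For NFP with a
spare symbol it leaves one (Corollary~\ref{cor:map}).
\end{itemize}

\begin{table}[t]
\begin{center}\small
\begin{tabular}{l|c|c|c}\hline
 & NFP & UNC & UNR \\\hline
left-linear growing  & \textbf{decidable}           & undecidable & \textbf{decidable}\\
right-ground         & \textbf{decidable}$^\dagger$ & undecidable & undecidable\\
right-linear shallow & \textbf{decidable}$^\dagger$ & decidable   & undecidable\\
shallow              & \textbf{undecidable}         & decidable   & undecidable\\
linear right-shallow & open                         & undecidable & undecidable\\\hline
\end{tabular}
\end{center}
\caption{Bold entries are proved in this paper ($\dagger$: with a spare symbol)}
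\label{table:summary}
\end{table}

Section 2 fixes the notation, and Section 3 treats left-linear growing TRSs.
Section 4 describes the effect of a spare symbol. We use it in Section 5 to
decide NFP without left-linearity. Section 6 contains the undecidability
results, and Section 7 concludes. The longer proofs are in the Appendix.

\section{Preliminaries}

We use standard notions of term rewriting \cite{BN98} and of tree automata
\cite{TATA}. Terms are built from a finite signature $\F$ and an infinite set
$\V$ of variables. The signature is part of the input of each decision problem,
and all properties refer to terms with variables. The set of variables of $t$
is $\V(t)$. The \emph{arguments} of $f(t_1,\ldots,t_k)$ are $t_1,\ldots,t_k$.
Constants and variables have height $0$. A \emph{rule} $l \to r$ satisfies
$l \notin \V$ and $\V(r) \subseteq \V(l)$. It is \emph{collapsing} if
$r \in \V$. A \emph{TRS} is a finite set of rules.

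A variable of $l$ is \emph{shared} if it occurs in $r$, and \emph{erased}
otherwise. It is \emph{repeated} if it occurs more than once in $l$. A term is
\emph{shallow} if its variables occur at depth at most one. A TRS is
\emph{left-shallow} (\emph{right-shallow}) if all its left-hand (right-hand)
sides are shallow, and \emph{shallow} if it is both. The same convention
applies to linearity. A TRS is \emph{growing} if every occurrence of a shared
variable in a left-hand side is at depth one. Each argument of a left-hand side
is then a shared variable or contains erased variables only. In the second case
we call it an \emph{erased argument}.

For a set $L$ of terms, let $\pre(L) = \{ s \mid s \red t \in L\}$ and
$\post(L) = \{ t \mid L \ni s \red t \}$. A term is \emph{normalizing} if it
reduces to a normal form. A set $L$ is \emph{closed under rewriting} if
$L \ni s \to t$ implies $t \in L$, and \emph{closed under conversion} if
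$L \ni s \conv t$ implies $t \in L$. When we apply tree automata to terms over
a finite set of variables, we regard these variables as constants.

\begin{proposition}[\cite{NT02,TKS00}]
\label{prop:rec}
Let $L$ be a recognizable set of terms. For a left-linear growing TRS,
$\pre(L)$ is effectively recognizable. For a right-linear right-shallow TRS,
$\post(L)$ is effectively recognizable.
\end{proposition}

\begin{proposition}[\cite{Toy87}]
\label{prop:modular}
The union of two confluent TRSs over disjoint signatures is confluent. In
particular, CR is preserved by extending the signature.
\end{proposition}

\section{Left-linear growing TRSs}

In this section, $\R$ is left-linear and growing. The main task is to decide
UNR, which compares normal forms of unbounded size. We show that it suffices to
inspect finitely many terms, and that these terms can be computed. The use of
small witnesses for unequal outputs is familiar from the functionality problem
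for tree transducers \cite{Esi80}.

Let $T$ be the set of terms over two fixed variables $x,y$. Suppose that
$\theta$ maps the variables of a term $t$ to $\{x,y\}$. By left-linearity, the
rewrite sequences from $t\theta$ are exactly the images of those from $t$.
Moreover, two different terms stay different under some such $\theta$. So if
some term has two normal forms, then so does a term of $T$. Likewise, if some
normalizing term has a non-normalizing reduct, then so does a term of $T$. We
therefore work in $T$.

Let $P$ be the set of non-variable proper subterms of left-hand sides, and let
\[
\pat(t) = \{ p \in P \mid t \text{ reduces to an instance of } p \}.
\]
For a term $w$ over fresh variables $z_1,\ldots,z_k$, we write $w[\vec t\,]$
for the result of substituting $t_i$ for $z_i$. The next lemma says that a
rewrite sequence sees the arguments of a term only through $\pat$.

\begin{lemma}
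\label{lem:transfer}
Suppose $f(s_1,\ldots,s_k) \red u$, and $\pat(s_i) \subseteq \pat(t_i)$ for all
$i$. There is a term $w$ over $z_1,\ldots,z_k$, not depending on $\vec t$, such
that
\begin{enumerate}
\item $u$ is obtained from $w$ by replacing each occurrence of each $z_i$ with
a reduct of $s_i$, and
\item $f(t_1,\ldots,t_k) \red w[\vec t\,]$.
\end{enumerate}
\end{lemma}

\begin{definition}
For $\alpha,\beta \subseteq P$, let
\[
\begin{array}{lcl}
A_\alpha &=& \{ t \in T \mid \alpha \subseteq \pat(t) \},\\
N_\beta &=& \{ n \in T \mid n \text{ is a normal form and } \pat(n) = \beta \},\\
N_{\alpha,\beta} &=& N_\beta \cap \post(A_\alpha).
\end{array}
\]
A finite set $X \subseteq T$ is a \emph{test set} if it meets every non-empty
$A_\alpha$ and, for all $\alpha$ and $\beta$, the set
$N_\beta \cap \post(X \cap A_\alpha)$ has at least
$\min(2,|N_{\alpha,\beta}|)$ elements.
\end{definition}

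\begin{lemma}
\label{lem:test}
Let $X$ be a test set. Then $\R$ has UNR iff every term $f(t_1,\ldots,t_k)$
with $f \in \F$ and $t_1,\ldots,t_k \in X$ has at most one normal form.
\end{lemma}

\begin{theorem}
\label{thm:growing}
UNR and NFP are decidable for left-linear growing TRSs.
\end{theorem}

\begin{proof}
The instances of a linear term form a recognizable set. Hence $N_\beta$ and, by
Proposition~\ref{prop:rec}, $A_\alpha$ are effectively recognizable. To compute
a test set, first choose a term from each non-empty $A_\alpha$. Then, for each
$\alpha$ and $\beta$, start with $M = \emptyset$ and do the following twice.
If $A_\alpha \cap \pre(N_\beta \setminus M)$ is non-empty, choose a term from
it, search for a reduct of this term in $N_\beta \setminus M$, and add the
reduct to $M$. The chosen terms form a test set.

Let $N$ be the set of normal forms in $T$. To see whether a given $t$ has two
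normal forms, test $t \in \pre(N)$. If this holds, search for a normal form $n$
of $t$ and test $t \in \pre(N \setminus \{n\})$. So UNR is decidable by
Lemma~\ref{lem:test}.

NFP says that $\pre(\{n\})$ is closed under rewriting for every normal form
$n$. This holds iff $\R$ has UNR and every reduct of a normalizing term is
normalizing. The second condition reads
\[
\pre(N) \cap \pre(T \setminus \pre(N)) = \emptyset,
\]
and is decidable by Proposition~\ref{prop:rec}.
\end{proof}

If all terms are normalizing, UNR implies CR. Since $\pre(N) = T$ is decidable,
we obtain the following.

\begin{corollary}
For left-linear growing TRSs one can decide weak normalization, and for the
weakly normalizing ones one can decide CR and UNC.
\end{corollary}

Theorem~\ref{thm:growing} also gives two tests for the UNC completion procedure
of \cite{AT18}. That procedure adds rules without changing conversion or normal
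forms. Whenever the current TRS is left-linear and growing, one can answer UNC
if it has NFP, and non-UNC if it lacks UNR. On such TRSs, the first test
succeeds whenever any confluence criterion would.

\begin{example}
Let
\[
\R = \left\{
\begin{array}{lcl@{\qquad}lcl}
f(x) &\to& k(c(x,x),s(x)) \\
s(x) &\to& a(s(x)) & k(x,a(y)) &\to& x\\
s(x) &\to& b(s(x)) & k(x,b(y)) &\to& x
\end{array}
\right\}
\]
This TRS is left-linear and growing. It is not terminating, confluent, shallow
or right-ground. It has NFP, and hence UNC, which can be checked by hand as
follows. Identifying $a$ with $b$ gives an orthogonal TRS, and a term is
normalizing iff its image is. So reducts of normalizing terms are normalizing.
A symbol created by a rule for $s$ never survives in a normal form. So every
normal form that can be reached at all can be reached without the rule
$s(x) \to b(s(x))$. The other rules are orthogonal, and UNR follows.
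\end{example}

\section{Signature extension and equality tests}

For left-linear TRSs, NFP does not depend on the signature. In general, adding
a function symbol can destroy it \cite{KKSV96}; see also \cite{Fel18}. The
reason is that a new symbol can shield a non-confluent term from the rules. We
turn this observation into a necessary condition for NFP, which holds for
arbitrary TRSs. In the statement, $C$ has one hole, and $y$ may also occur
in~$C$.

\begin{theorem}
\label{thm:spare}
Let $\R$ be a TRS with a spare symbol that has NFP but not CR. Suppose
$C[y] \red n$, where $n$ is a normal form and $y \in \V \setminus \V(n)$. Then
$C[u] \red n$ for every term $u$.
\end{theorem}

\begin{example}
\label{ex:spare}
Let $\R_0 = \{ c \to a,\ c \to b,\ a \to a,\ b \to b,\ e(x,x) \to 1 \}$ and
\[
\begin{array}{lcl}
\R_1 &=& \R_0 \cup \{ e(d,x) \to 1,\ e(x,d) \to 1 \mid d \in \{a,b\} \},\\
\R_2 &=& \R_0 \cup \{ e(x,y) \to e(a,a) \}.
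\end{array}
\]
Neither TRS is confluent. Over its own signature $\R_1$ has NFP, although
$e(y,y) \to 1$ and $e(y,z)$ is a normal form. With a spare symbol $h$, the term
$e(h(c),h(c))$ reduces to $1$ and to the non-normalizing term $e(h(a),h(b))$.
So Theorem~\ref{thm:spare} needs the spare symbol. The TRS $\R_2$ has NFP over
every signature, and $e(y,u) \to e(a,a) \to 1$ for all $u$.
\end{example}

\section{Right-linear semi-shallow TRSs}

We call a TRS \emph{semi-shallow} if it is growing and right-shallow.
Right-ground TRSs and shallow TRSs are semi-shallow. In this section, $\R$ is
right-linear and semi-shallow.

Because of repeated variables, $\pre(\{n\})$ need not be recognizable. We show
in Section~\ref{subsec:automata} that it is recognizable for normal forms $n$
under the assumptions of Theorem~\ref{thm:spare}. In
Section~\ref{subsec:automation}, we reduce the infinitely many normal forms to
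finitely many.

\subsection{Automata for normal forms}
\label{subsec:automata}

Let $\top$ be a new constant, standing for an arbitrary term. A \emph{filling}
of a term $q$ over $\F \cup \{\top\}$ is obtained by replacing the occurrences
of $\top$, independently of each other, with terms over $\F$. The variables of
$q$ are not instantiated.

A \emph{basis} is a finite set $S$ of ground terms over $\F \cup \{\top\}$ that
contains $\top$ and is closed under subterms. Its elements are the \emph{small
states}. The normal forms over $\F$ that are not in $S$, including the
variables, are the \emph{large states}. The following automaton is in the style
of the saturation constructions of \cite{Jac96,NT02}.

\begin{definition}
Let $l \to r \in \R$. We call $l\theta \mapsto u$ a \emph{move} if
\begin{enumerate}
\item[\textup{(M1)}] the arguments of $l\theta$ are states, and those that come
from erased arguments of $l$ are small,
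\item[\textup{(M2)}] $\top$ does not occur in $x\theta$ for any repeated
variable $x$ of $l$, and
\item[\textup{(M3)}] $u$ is obtained from $r\theta$ by replacing each ground
argument $g$ of $r$ with a small state $q$ such that $g$ reduces to a filling
of $q$.
\end{enumerate}
For states $q_1,\ldots,q_k,q$, a \emph{transition} $f(q_1,\ldots,q_k) \tr q$ is
a possibly empty sequence of moves from $f(q_1,\ldots,q_k)$ to $q$, in which
only the last move may use a collapsing rule. If it does, the transition is
\emph{collapsing}. Variables count as symbols $f$ of arity $0$.
\end{definition}

\begin{definition}
A \emph{run} on a term $t$ assigns a state $\rho(o)$ to each position $o$ of
$t$. If $\rho(o) = \top$, all positions below $o$ must have state $\top$.
Otherwise there must be a transition $f(\rho(o1),\ldots,\rho(ok)) \tr \rho(o)$,
where $f$ is the symbol at $o$. We write $L_S(q)$ for the set of terms that
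have a run with state $q$ at the root.
\end{definition}

\begin{lemma}
\label{lem:basic}
Let $S$ be a basis.
\begin{enumerate}
\item Every filling of a state $q$ is in $L_S(q)$, and every term in $L_S(q)$
reduces to a filling of $q$.
\item In a transition $f(q_1,\ldots,q_k) \tr q$, every large $q_i$ is equal to
$q$ if the transition is collapsing, and is an argument of $q$ otherwise.
\item Given $S$ and a normal form $n$, one can decide whether $L_S(n)$ is
closed under conversion.
\end{enumerate}
\end{lemma}

In particular, $n \in L_S(n) \subseteq \pre(\{n\})$ for every normal form $n$.
The next lemma gives the converse inclusion. The rule $e(x,x) \to 1$ of $\R_2$
in Example~\ref{ex:spare} shows that equality tests on erased terms cannot
simply be dropped. We show that they are needed only on terms generated from
right-hand sides, and that finitely many such terms suffice. The proof passes
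to a more general rewrite sequence, an idea also used in \cite{GT05}.

\begin{lemma}
\label{lem:complete}
Suppose that $\R$ has a spare symbol, and has NFP but not CR. Then there is a
basis $S$ such that $L_S(n) = \pre(\{n\})$ for every normal form~$n$.
\end{lemma}

\subsection{Automation}
\label{subsec:automation}

Let $a$ be the maximal arity in $\F$. Let $e \ge 1$ bound the number of
positions in each side of a rule, and let $H$ be the maximal height of a term
in $S$. We put
\[
B(S) = e\,(a+1)^H + H .
\]

\begin{definition}
A basis $S$ is a \emph{certificate} if $L_S(n)$ is closed under conversion for
every normal form $n$ of height at most $B(S)$.
\end{definition}

Up to renaming of variables there are finitely many such $n$. So, by
Lemma~\ref{lem:basic}(3), one can decide whether a basis is a certificate.

\begin{lemma}
\label{lem:bound}
If $S$ is a certificate, then $L_S(n)$ is closed under conversion for every
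normal form $n$.
\end{lemma}

\begin{theorem}
\label{thm:characterization}
A right-linear semi-shallow TRS with a spare symbol has NFP iff it is confluent
or has a certificate.
\end{theorem}

\begin{proof}
($\Leftarrow$) CR implies NFP. Suppose that $S$ is a certificate, and that
$t \conv n$ for a normal form $n$. Then $t \in L_S(n)$ by
Lemma~\ref{lem:bound}, and hence $t \red n$.
($\Rightarrow$) If $\R$ is not confluent, take $S$ from
Lemma~\ref{lem:complete}. By NFP, each $L_S(n) = \pre(\{n\})$ is closed under
conversion.
\end{proof}

\begin{corollary}
\label{cor:rightlinear}
NFP is decidable for right-ground TRSs with a spare symbol, and for
right-linear shallow TRSs with a spare symbol.
\end{corollary}

\begin{proof}
First decide CR by Proposition~\ref{prop:cr}. If it fails, run two searches in
parallel. One looks for a certificate. The other looks for a conversion
$t \conv n$ with a normal form $n$ to which $t$ does not reduce; this can be
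tested by Proposition~\ref{prop:rec}. By Theorem~\ref{thm:characterization},
exactly one search succeeds.
\end{proof}

\section{Limits of decidability}

We write LL, RL, LS and RS for the conditions left-linear, right-linear,
left-shallow and right-shallow. Left-shallow TRSs are growing, so LL and LS
together make NFP decidable. No other pair of these conditions does.

\begin{theorem}
\label{thm:undec}
NFP is undecidable for each of the classes given by
\[
\{\mathrm{LS},\mathrm{RS}\},\quad
\{\mathrm{RL},\mathrm{LS}\},\quad
\{\mathrm{RL},\mathrm{RS}\},\quad
\{\mathrm{LL},\mathrm{RS}\},\quad
\{\mathrm{LL},\mathrm{RL}\}.
\]
This holds with and without a spare symbol.
\end{theorem}

\begin{corollary}
\label{cor:map}
Consider the class of TRSs that satisfy all conditions in a set
$D \subseteq \{\mathrm{LL},\mathrm{RL},\mathrm{LS},\mathrm{RS}\}$.
\begin{enumerate}
\item UNR is decidable for this class iff
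$\{\mathrm{LL},\mathrm{LS}\} \subseteq D$.
\item Suppose $D \neq \{\mathrm{LL},\mathrm{RL},\mathrm{RS}\}$. NFP is
decidable for the TRSs of this class that have a spare symbol iff
$\{\mathrm{LL},\mathrm{LS}\} \subseteq D$ or
$\{\mathrm{RL},\mathrm{LS},\mathrm{RS}\} \subseteq D$.
\end{enumerate}
\end{corollary}

\begin{proof}
The positive parts follow from Theorem~\ref{thm:growing} and
Corollary~\ref{cor:rightlinear}. If $\mathrm{LL} \notin D$, the class contains
the right-linear shallow TRSs. If $\mathrm{LS} \notin D$, it contains the
linear right-shallow TRSs. So Proposition~\ref{prop:unr} completes (1). In (2),
each remaining $D$ is a subset of a pair in Theorem~\ref{thm:undec}.
\end{proof}

We have not settled NFP for the excluded class of linear right-shallow TRSs.
This problem contains the equivalence problem of deterministic multitape
automata, which was open for a long time before Harju and Karhum\"aki
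\cite{HK91} showed it decidable. The reduction is given at the end of the
Appendix.

\section{Conclusion}

We have shown that NFP and UNR are decidable for left-linear growing TRSs. We
have also shown that, with a spare symbol, NFP is decidable for right-ground
TRSs and for right-linear shallow TRSs. On the first two classes UNC is
undecidable, and N\kern0ptFP provides a decidable sufficient condition for it
that is weaker than confluence.

Two decision problems remain. One is NFP of linear right-shallow TRSs. The
other is whether Corollary~\ref{cor:rightlinear} holds without a spare symbol;
Example~\ref{ex:spare} shows that our proof does not carry over. We have not
analyzed the complexity of the procedures, nor implemented them.

\appendix

\section{Omitted Proofs}

\subsection{Proofs for Sections 3 and 4}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We use induction on the length of the rewrite sequence, starting with
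$w = f(z_1,\ldots,z_k)$. Suppose that $w$ works for $u$, and that $u \to u'$ by
$l \to r$ at position $p$. If $p$ lies in one of the reducts of the $s_i$, then
$w$ also works for $u'$. Otherwise $p$ is a non-variable position of $w$.

Consider an occurrence of some $z_i$ in $w$ at a position $po$, where $o$ is a
non-variable position of $l$. Then $u|_{po}$ is a reduct of $s_i$ and an
instance of $l|_o \in P$. So the corresponding occurrence of $t_i$ in
$w[\vec t\,]$ reduces to an instance of $l|_o$. Reduce all such occurrences. As
$l$ is linear, the subterm at $p$ becomes an instance of $l$.

Each shared variable is an argument $l|_j$ of $l$. So $pj$ is a position of
$w$, and this variable is bound to $w|_{pj}[\vec t\,]$. Hence $w[r\theta]_p$
works for $u'$, where $\theta$ maps each shared variable $l|_j$ to $w|_{pj}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Only ($\Leftarrow$) needs a proof. Let $f(s_1,\ldots,s_k)$ be a smallest term
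in $T$ with two different normal forms $u,u'$. Let $I$ be the set of those $i$
for which $s_i$ is normalizing. By minimality, $s_i$ has a unique normal form
$n_i$ for $i \in I$. Take $w,w'$ for $u,u'$ from Lemma~\ref{lem:transfer}.
Subterms of normal forms are normal forms. So $w$ and $w'$ contain only
variables $z_i$ with $i \in I$, and $w[\vec n] = u \neq u' = w'[\vec n]$.

Let $\alpha_i = \pat(s_i)$. For $i \in I$, let $\beta_i = \pat(n_i)$ and
$M_i = N_{\beta_i} \cap \post(X \cap A_{\alpha_i})$. Since
$n_i \in N_{\alpha_i,\beta_i}$, either $M_i = \{n_i\}$ or $|M_i| \ge 2$. An
equation between two different terms in one unknown has at most one solution.
We can therefore replace the $n_i$, one at a time, with elements $m_i \in M_i$
in such a way that the two terms stay different. We obtain
$w[\vec m] \neq w'[\vec m]$.

Both terms are normal forms. Indeed, the normal forms $m_i$ and $n_i$ are
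instances of the same elements of $P$. By left-linearity, a redex of
$w[\vec m]$ at a non-variable position of $w$ would give a redex of
$w[\vec n]$. The same applies to $w'$.

Choose $t_i \in X \cap A_{\alpha_i}$ for every $i$, with $t_i \red m_i$ for
$i \in I$. By Lemma~\ref{lem:transfer}, $f(t_1,\ldots,t_k)$ reduces to
$w[\vec m]$ and to $w'[\vec m]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spare}]
Let $h$ be a spare symbol. If its arity exceeds one, we write $h(v)$ for
$h(v,x,\ldots,x)$ with a fixed variable $x$. By Proposition~\ref{prop:modular},
some term $w$ without $h$ has reducts $w_1,w_2$ that have no common reduct.
Choose $K$ larger than the number of occurrences of $h$ in $C$ and $n$.

Substituting $h^K(w)$ for $y$ in $C[y]$ gives a term that reduces to $n$. It
also reduces to the term $s$ which has $h^K(w_2)$ in the hole and $h^K(w_1)$ at
the other occurrences of $y$. By NFP, $s \red n$.

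Call a term $h^K(v)$ a \emph{block} if $h$ does not occur in $v$. We claim that
every reduct of $s$ has the form $D[b_1,\ldots,b_m]$, where each $b_i$ is a
block that is a reduct of $h^K(w_1)$ or of $h^K(w_2)$, and each path of $D$
contains fewer than $K$ occurrences of $h$. This holds for $s$. Since $h$ does
not occur in $\R$, a step either takes place below the symbols $h$ of one
$b_i$, or moves, copies and erases the $b_i$ as wholes. In the second case, the
occurrences of $h$ on a path of the new context all come from one path of $D$.
This proves the claim.

By the bound on the paths of $D$, the $b_i$ are the only occurrences of blocks
in $D[b_1,\ldots,b_m]$. Let $\varphi$ replace each block that is a reduct of
$h^K(w_1)$ with $y$, and each block that is a reduct of $h^K(w_2)$ with $u$. No
block is of both kinds, so $\varphi$ is well defined and maps equal subterms to
equal terms. A step inside a block does not change the image under $\varphi$.
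Any other step is mapped to a step by the same rule. Hence
$C[u] = \varphi(s) \red \varphi(n) = n$.
\end{proof}

\subsection{Proofs for Section 5}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(1) Subterms of states are states, so the empty transitions give the first
claim. For the second, consider a move $l\theta \mapsto u$. By (M2), every
filling of $l\theta$ is of the form $l\sigma$, where each $x\sigma$ is a
filling of $x\theta$. By (M3), $r\sigma$ reduces to a filling of $u$. Hence,
for a transition $f(\vec q\,) \tr q$, every filling of $f(\vec q\,)$ reduces to
a filling of $q$. The claim follows by induction on the term.

(2) By (M1), a large argument of $l\theta$ is the value of a shared variable.
So it equals $u$ if the rule is collapsing, and is an argument of $u$
otherwise. Apply this to each move of the transition.

(3) By (2), a run with state $n$ at the root uses only small states and
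subterms of $n$. The same holds for the arguments of all terms inside its
transitions. There are finitely many moves on these states, and
Proposition~\ref{prop:rec} lets us compute them. A variable outside $\V(n)$ can
only have state $\top$, so we may identify all such variables with each other.
Then $L_S(n)$ is effectively recognizable. Regard its minimal complete
deterministic automaton as a finite algebra. The set $L_S(n)$ is closed under
conversion iff this algebra satisfies $l = r$ for every rule $l \to r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Let $G$ be the set of ground proper subterms of right-hand sides. For each
non-empty subset of $G$ whose members have a common reduct, choose one such
reduct. Let $W$ be the set of chosen terms. Let $S$ be the least basis that
contains
\begin{itemize}
\item the normal forms of the terms in $G$, and
\item every term obtained from an erased argument of a left-hand side by
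substituting elements of $W \cup \{\top\}$ for all its variables.
\end{itemize}
By NFP, each term of $G$ has at most one normal form, so $S$ is finite.

Suppose $t \red n$ for a normal form $n$. We show $t \in L_S(n)$. Consider the
terms that reduce to $n$ and are obtained from $t$ by replacing some subterms
with pairwise different fresh variables. We call these variables \emph{blanks}.
Let $t_0$ be such a term with the fewest non-blank positions, and fix a
sequence $t_0 \red n$.

\medskip\noindent
\textbf{Step 1 (goals).}
Use a new copy of a rule, with fresh variables, for each step of the sequence.
Let $Y$ be the set of erased variables of these copies. For $y \in Y$, let
$y\tau$ be the term to which $y$ is bound in its step. A \emph{goal} is a
subterm of $n$, or a subterm of an erased argument of one of the copies.

Let $\rightsquigarrow$ consist of the steps of $\R$ and of the steps
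$C[g] \rightsquigarrow C[y]$, where $g \in G$, $y \in Y$ and $g \red y\tau$.
We call $l\theta \mapsto u$ a \emph{goal move} if
\begin{itemize}
\item $l \to r$ is one of the copies,
\item $\theta$ maps the shared variables to goals and fixes $Y$, and
\item $u$ is obtained from $r\theta$ by replacing each ground argument $g$ of
$r$ with a goal $p$ such that $g \lred p$.
\end{itemize}
Note that $l\theta \lred u$. \emph{Goal transitions} $f(p_1,\ldots,p_k) \tr p$
between goals are formed from goal moves as transitions are formed from moves.
For a term $s$ and a goal $p$, define $s \models p$ inductively:
\begin{itemize}
\item for $p \in Y$, it holds if $s \red p\tau$;
\item for $p \notin Y$, it holds if $s = f(s_1,\ldots,s_k)$ and there is a goal
transition $f(p_1,\ldots,p_k) \tr p$ with $s_i \models p_i$ for all $i$.
\end{itemize}
Empty goal transitions show $p\tau \models p$ for every goal $p$. By induction
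on $g \in G$, we also see that $g \models p$ implies $g \lred p$.

\medskip\noindent
\textbf{Step 2 ($t_0 \models n$).}
We have $n \models n$. So it suffices to show, for each redex $l\sigma$
contracted in the fixed sequence, that $C[r\sigma] \models p$ implies
$C[l\sigma] \models p$. We use induction on $C$. The case $p \in Y$ is
immediate. If $p \notin Y$ and $C$ is not empty, the induction hypothesis
applies to one argument.

It remains to consider $r\sigma \models p$ with $p \notin Y$. If $r$ is a
variable, let $r\theta = p$. Otherwise $r = f(r_1,\ldots,r_k)$, and there is a
goal transition $f(p_1,\ldots,p_k) \tr p$ with $r_i\sigma \models p_i$. Each
$r_i$ is a variable or is ground. For the variables let $r_i\theta = p_i$,
which is possible by right-linearity. For the ground $r_i$ we have
$r_i \lred p_i$. So $l\theta \mapsto f(p_1,\ldots,p_k)$ is a goal move.

In both cases we obtain a goal transition $l\theta \tr p$. For a shared
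variable $x$ we have $x\sigma \models x\theta$. For an erased argument $l_i$ we
have $l_i\sigma = l_i\tau \models l_i = l_i\theta$. As $\R$ is growing, this
covers all arguments of $l$. Thus $l\sigma \models p$.

\medskip\noindent
\textbf{Step 3 (use of minimality).}
Fix a derivation of $t_0 \models n$. It assigns goals to positions of $t_0$
from the root downwards, and stops at goals in $Y$. Let $O$ be the set of
positions whose goal is in $Y$. Let $t_1$ be $t_0$ with the subterms at $O$
replaced by their goals. Then $t_1 \lred n$.

No variable of $Y$ occurs in $n$. By Theorem~\ref{thm:spare}, $C[y] \red n$
therefore implies $C[g] \red n$ for $y \in Y$. Going backwards through
$t_1 \lred n$, we obtain $t_1 \red n$. By the same theorem, the term still
reduces to $n$ after we replace the variables at $O$, one by one, with new
blanks. By the choice of $t_0$, every position in $O$ already carries a blank
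in $t_0$. Conversely, a blank is not a goal and allows no move, so it satisfies
no goal outside $Y$. Hence $O$ is exactly the set of positions of blanks.

If a blank $z$ has the goal $y$, then $y\tau = z$. It follows that each
variable of $Y$ occurs at most once in $t_1$, and that $y\tau$ is not ground
for those that do occur.

\medskip\noindent
\textbf{Step 4 (the run).}
For $y \in Y$, let $G_y = \{ g \in G \mid g \red y\tau \}$. If
$G_y \neq \emptyset$, let $y\mu \in W$ be the chosen common reduct of $G_y$.
Otherwise let $y\mu = y$. Then $s \rightsquigarrow s'$ implies
$s\mu \red s'\mu$, and $t_1\mu = t_1$ by Step 3. Let $\bar s$ be $s\mu$ with
all remaining variables of $Y$ replaced by $\top$. For each goal $p$, the term
$\bar p$ is a state.

Consider a goal move $l\theta \mapsto u$ in the goal transition that the fixed
derivation uses at a position $o$. We check that
$\overline{l\theta} \mapsto \bar u$ is a move.
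\begin{itemize}
\item (M1) holds by the choice of $S$.
\item We have $t_1|_o \lred l\theta$, and so $t_1|_o \red l\theta\mu$. By
right-linearity, each variable of $Y$ occurs at most once in $l\theta\mu$. So
none occurs in the value of a repeated variable of $l$. This gives (M2).
\item Suppose that a ground argument $g$ of $r$ is replaced with $p$. Then
$g \red p\mu$, which is a filling of $\bar p$. Either $p$ is a subterm of an
erased argument, or it is a subterm of $n$ and hence a normal form of $g$. In
both cases $\bar p \in S$. This gives (M3).
\end{itemize}
Now assign $\top$ to the positions of $t$ at or below $O$. At the other
positions $t$ and $t_0$ have the same symbol, and we assign $\bar p$, where $p$
is the goal of the position. This is a run, so $t \in L_S(n)$.
\end{proof}

We need two more lemmas for the proof of Lemma~\ref{lem:bound}. From now on we
fix $S$ and write $L$ for $L_S$.

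\begin{lemma}
\label{lem:maps}
Let $n$ be a normal form.
\begin{enumerate}
\item Let $\alpha$ fix the small states and map the large subterms of $n$ to
normal forms. Let $f(q_1,\ldots,q_k) \tr q$ be a transition, where $f \in \F$
and $q$ is small or a subterm of $n$. Suppose that the transition is
collapsing, or that $q = g(p_1,\ldots,p_j)$ and
$\alpha(q) = g(\alpha(p_1),\ldots,\alpha(p_j))$. Then there is a transition
$f(\alpha(q_1),\ldots,\alpha(q_k)) \tr \alpha(q)$.
\item Let $t \in L(n)$, and let $\nu$ be a substitution such that $n\nu$ is a
normal form. Replace each occurrence in $t$ of each $x \in \V(n)$ with some
term of $L(x\nu)$, and the other variable occurrences with arbitrary terms. The
result is in $L(n\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a move, large states occur only as values of shared variables. Replacing
these values with other normal forms gives a move again. For (1), apply
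$\alpha$ in this way to all moves of the transition. By the assumption, the new
sequence ends in $\alpha(q)$. For (2), apply $\nu$ in this way to all moves of
a run on $t$, noting that small states are ground. An occurrence of a variable
$x$ has state $\top$, or has state $x$ with $x \in \V(n)$. In both cases the
run extends to the inserted term.
\end{proof}

In the next two proofs, we use a fresh variable $z_u$ for each large subterm
$u$ of $n$, and let $\nu$ map $z_u$ to $u$. A term that has a normal form as an
instance is itself a normal form.

\begin{lemma}
\label{lem:small}
Let $S$ be a certificate and $n$ a normal form. Suppose that $C[v] \in L(n)$ by
a run that assigns a small state to the hole. If $v \conv v'$, then
$C[v'] \in L(n)$.
\end{lemma}

\begin{proof}
If $n$ is small, its height is at most $B(S)$ and we are done. Otherwise, take
the topmost position with a small state on the path to the hole. Let
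$s = f(t_1,\ldots,t_k)$ be the subterm at its parent, with the transition
$f(q_1,\ldots,q_k) \tr m$. Thus $m$ is large, and the hole lies in an argument
$t_i$ such that $q_i$ is small. Let $s'$ be $s$ with this occurrence of $v$
replaced by $v'$. It suffices to show $s' \in L(m)$.

Let $\alpha$ fix the small states, and let $\alpha(u) = z_u$ for large $u$,
with one exception. If the transition is not collapsing, then
$m = g(m_1,\ldots,m_j)$, and we put
$\alpha(m) = g(\alpha(m_1),\ldots,\alpha(m_j))$. In both cases
$\alpha(m)\nu = m$. So $\alpha(m)$ is a normal form, and its height is at most
$H+1 \le B(S)$.

In $s$ and in $s'$, replace each argument $t_h$ such that $q_h$ is large with
$z_{q_h}$. Call the results $s_0$ and $s_0'$. By Lemma~\ref{lem:basic}(2),
$\alpha(q_h) = z_{q_h}$ for these $h$. Lemma~\ref{lem:maps}(1) thus gives
$s_0 \in L(\alpha(m))$. Since $s_0 \conv s_0'$ and $S$ is a certificate,
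$s_0' \in L(\alpha(m))$. Putting the terms $t_h \in L(q_h)$ back, we obtain
$s' \in L(m)$ by Lemma~\ref{lem:maps}(2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
We use induction on $n$. Let $s$ and $s'$ be the two sides of a rule, in either
order, and suppose $C[s\sigma] \in L(n)$. We must show $C[s'\sigma] \in L(n)$.
Consider the state of the hole in a run. If it is small,
Lemma~\ref{lem:small} applies. If it is a proper subterm of $n$, the induction
hypothesis applies. So we may assume that $n$ is large and $s\sigma \in L(n)$,
and it remains to show $s'\sigma \in L(n)$.

\medskip\noindent
\textbf{Step 1 (normalizing the substitution).}
Call $y \in \V(s)$ \emph{kept} if $y\sigma \in L(m_y)$ for some large subterm
$m_y$ of $n$. This subterm is unique. For if $m \neq m'$ were two of them, then
$m \conv m'$, and one of them, say $m$, would be a proper subterm of $n$. The
induction hypothesis would give $m' \in L(m)$, and so $m' \red m$, which is
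impossible.

For a kept $y$ and any context $D$, we claim
\begin{equation}
\label{eq:exchange}
D[y\sigma] \in L(n) \iff D[m_y] \in L(n).
\end{equation}
Take a run on either term. If the hole has a small state, use
Lemma~\ref{lem:small} and $y\sigma \red m_y$. If it has a large state, this
state is $m_y$: on the left by uniqueness, and on the right because $m_y$ is a
normal form. Both $y\sigma$ and $m_y$ are in $L(m_y)$, so the claim follows.

Let $\sigma_1$ map each kept $y$ to $m_y$, and agree with $\sigma$ elsewhere.
By (\ref{eq:exchange}), $s\sigma_1 \in L(n)$, and it suffices to show
$s'\sigma_1 \in L(n)$. Fix a run $\rho$ on $s\sigma_1$ with state $n$ at the
root.

\medskip\noindent
\textbf{Step 2 (shrinking the normal form).}
Consider the terms $m_y$, and the large states $\rho(o)$ at non-variable
positions $o$ of $s$. There are at most $e$ of them. Let $X$ consist of their
subterms at depth at most $H$. Then $|X| \le e\,(a+1)^H$. Let $\alpha$ fix the
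small states, and for large subterms $u$ of $n$ let
\[
\alpha(u) =
\begin{cases}
g(\alpha(u_1),\ldots,\alpha(u_j)) & \text{if } u = g(u_1,\ldots,u_j) \in X
\text{ with } g \in \F,\\
z_u & \text{otherwise.}
\end{cases}
\]
Then $\alpha(u)\nu = u$, so $\alpha(u)$ is a normal form. The subterms along a
path of $n$ are pairwise different. Hence the height of $\alpha(n)$ is at most
$|X| + H \le B(S)$.

Let $\sigma_2$ map each kept $y$ to $\alpha(m_y)$, and agree with $\sigma$
elsewhere. We show $s|_o\sigma_2 \in L(\alpha(\rho(o)))$ for all positions $o$
of $s$, from the leaves upwards. This is trivial if $\rho(o) = \top$. Otherwise
we distinguish three cases.
\begin{itemize}
\item Case $s|_o$ is a variable that is not kept. Then $\rho(o)$ is small, and
neither the term nor the state has changed.
\item Case $s|_o$ is a kept variable $y$. The normal form $m_y$ is a filling of
$\rho(o)$ by Lemma~\ref{lem:basic}(1). If $\rho(o)$ is large, it equals $m_y$,
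and $\alpha(m_y) \in L(\alpha(m_y))$. If $\rho(o)$ is small, its height is at
most $H$. Since $\alpha$ preserves all function symbols of $m_y$ at depth at
most $H$, the term $\alpha(m_y)$ is also a filling of $\rho(o)$.
\item Case $s|_o$ is not a variable. If the transition at $o$ is not
collapsing, then $\rho(o)$ has a function symbol at the root, and is small or
belongs to $X$. So Lemma~\ref{lem:maps}(1) applies to this transition in every
case.
\end{itemize}
Thus $s\sigma_2 \in L(\alpha(n))$. As $S$ is a certificate,
$s'\sigma_2 \in L(\alpha(n))$. Finally, $s'\sigma_1 = s'\sigma_2\nu \in L(n)$
by Lemma~\ref{lem:maps}(2).
\end{proof}

\subsection{Proofs for Section 6}

Let $\R$ be a TRS without collapsing rules, and let $1$ be a constant of $\R$
that is a normal form. We obtain $\R^\circ$ by adding the rule
$f(x_1,\ldots,x_k) \to f(x_1,\ldots,x_k)$ for every symbol $f \neq 1$ of $\R$.
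The added rules are linear and shallow.

\begin{lemma}
\label{lem:loops}
Over any signature containing the symbols of $\R$, the TRS $\R^\circ$ has NFP
iff $\pre(\{1\})$ is closed under rewriting with $\R$.
\end{lemma}

\begin{proof}
Write a term as $C[t_1,\ldots,t_m]$, where $C$ contains no symbol of $\R$ and
each $t_i$ has a symbol of $\R$ at its root. Rewriting takes place within the
$t_i$ and preserves this form. The term is a normal form of $\R^\circ$ iff all
$t_i$ are $1$. So the terms that reduce to $C[1,\ldots,1]$ are those with all
$t_i \in \pre(\{1\})$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Each reduction below works over any signature that contains the symbols used.

\medskip\noindent
\textbf{Case} $\{\mathrm{LS},\mathrm{RS}\}$.
Let $\R$ be shallow, and add $\mathit{eq}(x,x) \to 1$ with new symbols
$\mathit{eq}$ and $1$. If $\R$ is confluent, so is the result by
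Proposition~\ref{prop:modular}. Otherwise some $w$ has reducts $w_1,w_2$
without a common reduct. Then $\mathit{eq}(w_1,w_2)$ is convertible to $1$ but
does not reduce to it. So NFP of the result is equivalent to CR of $\R$, which
is undecidable by Proposition~\ref{prop:cr}.

\medskip\noindent
\textbf{Case} $\{\mathrm{RL},\mathrm{LS}\}$.
Take two context-free grammars without empty productions, with disjoint sets of
nonterminals and with start symbols $S_1,S_2$. It is undecidable whether they
generate a common word. Let $\R$ contain $A(x) \to X_1(\cdots X_m(x)\cdots)$
for each production $A \to X_1 \cdots X_m$, together with
\[
\mathit{eq}(x,x) \to 1, \qquad
\mathit{eq}(x,y) \to \mathit{eq}(S_1(\bot),S_2(\bot)).
\]
If there is a common word, $\pre(\{1\})$ consists of $1$ and all terms with
root $\mathit{eq}$, and is closed under rewriting. Otherwise
$\mathit{eq}(\bot,\bot) \in \pre(\{1\})$ rewrites to
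$\mathit{eq}(S_1(\bot),S_2(\bot)) \notin \pre(\{1\})$. Now apply
Lemma~\ref{lem:loops}.

\medskip\noindent
\textbf{The other three cases.}
Let $(u_i,v_i)$, $1 \le i \le m$, be an instance of Post's correspondence
problem. We regard its letters as unary symbols. The rules
\[
q(u_i(x),v_i(y),c_i(z)) \to q(x,y,z), \qquad
q(u_i(\bot),v_i(\bot),d_i) \to 1
\]
check that the first two arguments of $q$ are the two words given by the
non-empty index sequence in the third. Let $\R$ consist of these rules and of
one of the following groups, where $b$ ranges over the letters.
\[
\begin{array}{ll}
\{\mathrm{RL},\mathrm{RS}\}: & q(x,x,z) \to 0\\[1ex]
\{\mathrm{LL},\mathrm{RS}\}: & s(x,z) \to 0, \quad s(x,z) \to q(x,x,z)\\[1ex]
\{\mathrm{LL},\mathrm{RL}\}: & s(x,z) \to 0, \quad s(x,z) \to p(x,\bot,\bot,z),\\
 & p(b(x),y,y',z) \to p(x,b(y),b(y'),z),\\
 & p(\bot,y,y',z) \to q(y,y',z)
\end{array}
\]
A \emph{data term} is a ground term over the letters, the $c_i$, the $d_i$ and
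$\bot$. No right-hand side has one of these symbols at its root, and only the
rule with right-hand side $0$ erases variables. By induction on the length of a
reduction to $1$, every $t \in \pre(\{1\})$ other than $1$ consists of $q$, $s$
or $p$ applied to data terms. Apart from a step to $0$, exactly one step
applies to such a $t$, and it stays in $\pre(\{1\})$. A step to $0$ applies to
some such $t$ iff the instance has a solution. By Lemma~\ref{lem:loops},
$\R^\circ$ has NFP iff there is no solution.
\end{proof}

Finally, we give the reduction mentioned after Corollary~\ref{cor:map}. Take
two deterministic $k$-tape automata with disjoint sets of states and with
initial states $q_1,q_2$. Treat their end markers as letters. A transition from
$q$ to $q'$ that reads $b$ on tape $i$ becomes the rule
$q(x_1,\ldots,b(x_i),\ldots,x_k) \to q'(x_1,\ldots,x_k)$. Add
$q(\bot,\ldots,\bot) \to 1$ for each accepting state $q$, and the rules
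$s(\vec x) \to q_1(\vec x)$ and $s(\vec x) \to q_2(\vec x)$. The resulting TRS
$\R$ is linear and right-shallow. As in the last proof, a term in
$\pre(\{1\})$ allows two different steps only if its root is $s$. By
Lemma~\ref{lem:loops}, $\R^\circ$ has NFP iff the automata accept the same
tuples of words.

\end{document}
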